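# Cyclic Orthogonal Matching Pursuit with Thresholding Is Asymptotically Optimal among Deterministic Algorithms That Read Few Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Settling for the next good atom is cheaper than looking for the best one. This paper asks how much cheaper it can be. Orthogonal matching pursuit with thresholding (OMPT) is run in cyclic order on an arbitrary dictionary of $d$ unit vectors, for signals in their symmetric convex hull. With threshold $t$, its error after $P\ge2$ sweeps of $d$ inner products is shown to be at most $t+1/(\sqrt{12}(P-1))$. Orthogonal matching pursuit guarantees only order $P^{-1/2}$ at this cost.

The main result is a matching lower bound. Consider any deterministic algorithm that computes $Pd$ inner products of atoms with vectors of its choice, and that reads and combines only $o(d)$ atoms. If the ambient dimension is unrestricted, its worst-case error is at least $(1-o(1))/(\sqrt{12}(P+2))$ as $d\to\infty$ with $P$ fixed. In this model and limit, no algorithm saves more than three sweeps over OMPT with a small threshold.

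## I. Introduction

Compressive sensing [2], [3] and sparse approximation share a computational task. Given a dictionary $\Phi\in\mathbb R^{n\times d}$ and a signal $f\in\mathbb R^n$, one seeks a vector $\hat a$ with few nonzero entries that makes $\|f-\Phi\hat a\|_2$ small. Greedy algorithms build its support by comparing a residual with the columns of $\Phi$. For large dictionaries, these inner products are the main expense.

Orthogonal matching pursuit (OMP) spends about $d$ inner products on each column that it selects. Yang and de Hoog [1] studied a cheaper rule, OMPT, which accepts the first column whose correlation with the residual $r$ reaches $t\|r\|_2$. Related thresholding algorithms are treated in [5]. The simulations in [1] show large savings, but the convergence theorem there bounds only the number of iterations. For signals in the convex hull of the dictionary, it gives accuracy $t$ within $O(d\,t^{-2}\ln(1/t))$ inner products. This is no better than the $O(d\,t^{-2})$ known for OMP [4].

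Here we show that the savings can be proved for every dictionary, and we find their deterministic limit. The selection step of OMPT permits any search order, and [1] uses a random one. We use the cyclic order, in which each search resumes where the previous one ended.

Our contributions are as follows. Theorem III.1 shows that cyclic OMPT with $t=\eta/2$ reaches accuracy $\eta$ on the convex hull with $O(d/\eta)$ inner products. Theorem III.4 gives a lower bound, in high dimension, for all deterministic algorithms that see the dictionary through inner products and read only a small part of it in full. By Corollary III.5, the two bounds agree for large dictionaries, including the constant $1/\sqrt{12}$. Theorem III.7 shows that cyclic OMPT needs $\Theta(t^{-4/3})$ sweeps in the worst case to meet the error bound of [1] with no additional term. To our knowledge, the best previous upper bound in this deterministic model was $O(d/\eta^2)$, and the optimal order was unknown. The lower bounds do not cover randomized algorithms.

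## II. Preliminaries and Notation

The columns $\phi_1,\dots,\phi_d$ of $\Phi$ are called atoms and have unit norm. No coherence or restricted isometry condition is imposed, and atoms may be repeated.

### A. Some Notation

- $[d]$: the set $\{1,\dots,d\}$.
- $\|\cdot\|$: the Euclidean norm.
- $x_+$: the number $\max(x,0)$.
- $A_1(\Phi)$: the symmetric convex hull $\{\Phi a:\|a\|_1\le1\}$.
- $\Phi_\Lambda$: the matrix of atoms indexed by $\Lambda$.
- $K_t$: the integer $\lceil\ln t^2/\ln(1-t^2)\rceil$, for $0<t<1$.

### B. Preliminaries

We first specify the algorithms with which OMPT is compared.

**Definition II.1.** An *$(N,K)$-algorithm* is a deterministic procedure that receives $f\in\mathbb R^n$ and accesses $\Phi$ through two operations:

- A *test* submits an index $i$ and any vector $v\in\mathbb R^n$, and returns $\langle v,\phi_i\rangle$ exactly.
- A *read* submits an index $i$ and returns $\phi_i$.

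It makes at most $N$ tests and $K$ reads, chosen adaptively, and outputs a vector $\hat f$ in the span of the atoms it has read. All other computation is free. It is *span-respecting* if every test vector lies in the span of $f$ and the atoms read so far.

**Definition II.2.** The minimax error $\mathcal E(d,N,K)$ is the infimum over $(N,K)$-algorithms of the supremum of $\|f-\hat f\|$ over all $n$, all dictionaries $\Phi\in\mathbb R^{n\times d}$ and all $f\in A_1(\Phi)$.

OMP, StOMP [6], CoSaMP [7] and OMPT with a deterministic search order are all span-respecting. For them, $K$ counts the atoms that ever enter a working support. As in [1], the cost of the least squares steps is not counted. For OMPT these take $O(K_t^2)$ further inner products, a number independent of $d$.

Suppose that $\|f-\Phi a\|=\epsilon$ and $\|a\|_1=C$. Yang and de Hoog [1, Theorem III.6] proved that OMPT, run to termination, selects at most $K_t$ atoms and ends with

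$$\|r\|\le\epsilon+tC. \tag{1}$$

The count follows because each selection multiplies $\|r\|^2$ by at most $1-t^2$, and the algorithm stops once $\|r\|\le t\|f\|$.

For $f\in A_1(\Phi)$, DeVore and Temlyakov [4] proved that $P$ iterations of OMP give error at most $P^{-1/2}$. Deterministic algorithms for the approximate Carathéodory problem [8], [9] likewise use $O(\eta^{-2})$ searches of the dictionary for accuracy $\eta$. Lazy conditional gradient methods [10] accept any sufficiently good atom and retain the usual iteration bounds.

Faster methods are known outside Definition II.1. Write $\widetilde O$ for a bound up to logarithmic factors in the dimensions and the accuracy. If dense combinations of all atoms may be formed, smoothing [12] needs $\widetilde O(\eta^{-1})$ matrix-vector products. Karmarkar, O'Carroll and Sidford [13] reduced this to $\widetilde O(\eta^{-2/3})$, nearly matching a lower bound of Kornowski and Shamir [11] for matrix games. With randomization, Carmon, Jambulapati, Jin and Sidford [14] solve the dual problem with $\widetilde O(d\eta^{-2/3}+\eta^{-8/3})$ queries.

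Within Definition II.1, the rate of OMP cannot be improved by a method that always correlates one vector with the whole dictionary. The following variant of [11, Theorem 4.1] shows this even when many atoms are selected in each iteration.

**Proposition II.3.** *Suppose that a deterministic algorithm obtains $\Phi^Tv$ for at most $P$ vectors $v$, reads at most $d-2$ atoms, and outputs a vector $\hat f$ in their span. If $n\ge2P+4$, there are $\Phi$ and $f\in A_1(\Phi)$ for which $\|f-\hat f\|\ge1/\sqrt{2(P+2)}$.*

*Proof.* Take $f=e/\sqrt2$ for a unit vector $e$. After $s$ products have been computed, choose a unit vector $g_s$ orthogonal to $e,g_0,\dots,g_{s-1}$ and to the $s$ submitted vectors. Every atom first read between then and the next product is declared to be $(e+g_s)/\sqrt2$. In each product, report $\langle v,f\rangle$ for the atoms not yet read.

At the end, make the unread atoms $(e+z_i)/\sqrt2$. Here the $z_i$ are unit vectors with sum zero, in a plane orthogonal to all the vectors above. All answers were correct, and $f$ is the mean of the unread atoms. The vector $u=e-\sum_sg_s$ is orthogonal to every atom read, while $\langle u,f\rangle=1/\sqrt2$ and $\|u\|^2\le P+2$. ∎

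## III. Main Results

We begin with the upper bound, continue with the lower bound, and then return to the guarantee (1). The longer proofs are collected in the appendices.

---

**Algorithm 1: Cyclic OMPT**

**Input:** dictionary $\Phi$, signal $f$, threshold $t\in(0,1)$, number of sweeps $P$.

1. Set $r=f$ and $\Lambda=\emptyset$.
2. Repeat $P$ times, for $i=1,\dots,d$ in turn:
   - If $\|r\|\le t\|f\|$, go to step 3.
   - If $|\langle r,\phi_i\rangle|\ge t\|r\|$, add $i$ to $\Lambda$ and set $r=f-\Phi_\Lambda\Phi_\Lambda^\dagger f$.
3. **Output:** $\hat f=f-r$.

---

This is a span-respecting $(Pd,K_t)$-algorithm.

**Theorem III.1.** *Let $\Phi$ be any dictionary, let $f\in\mathbb R^n$ and $a\in\mathbb R^d$, and put $\epsilon=\|f-\Phi a\|$ and $C=\|a\|_1$. For $P\ge2$, the output of Algorithm 1 satisfies*

$$\|f-\hat f\|\le\epsilon+tC+\frac{C}{\sqrt{12}\,(P-1)}. \tag{2}$$

The bound holds for every ordering of the atoms, and the algorithm needs to know neither $\epsilon$ nor $C$.

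For the lower bound, an adversary divides the tests into phases. A number $y_i(s)$ represents the correlation of atom $i$ with a direction that remains unapproximated in phase $s$. This number must vanish when the atom is examined, while its mean over all atoms must stay constant. Its increments become coordinates of the atom, so their squares must have a small sum for every $i$. Finally, the adversary must commit to these coordinates without knowing the later tests. Two lemmas meet these requirements.

For integers $j<k$, define the parabolic arch

$$H_{j,k}(x)=\frac{(x-j)_+(k-x)_+}{k-j},\qquad x\in\mathbb R,$$

and put $H_{j,k}=0$ for $j\ge k$. For $j<k$, let

$$G_{j,k}=H_{j,k}-H_{j+1,k}-H_{j,k-1}+H_{j+1,k-1}.$$

Below, an *interval* $[j,k]$ has integer endpoints and positive length.

**Lemma III.2.** *Give each interval $[j,k]\subseteq[A,B]$ a weight $\omega_{j,k}\in[0,1]$, such that enlarging an interval never increases its weight. Then $y=\sum\omega_{j,k}G_{j,k}$ satisfies*

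$$\int_{\mathbb R}y'(x)^2\,dx\le\frac{B-A}{3}.$$

**Lemma III.3.** *Let $L\ge2$ and $T\ge1$ be integers. There is a rule that assigns, to any sets $S_1,\dots,S_T\subseteq[d]$ of size at most $d/L$, numbers $y_i(s)$ for $i\in[d]$ and $s\in[T]$ with the following properties.*

*a) If $i\in S_s$, then $y_i(s)=0$, and $y_i(1),\dots,y_i(s-1)$ are determined by $S_1,\dots,S_{s-1}$.*

*b) For every $s$,*
$$\frac1d\sum_{i=1}^dy_i(s)=\frac{L^2-1}{6L}.$$

*c) For every $i$, we have $0\le y_i(1)\le L/2$ and*
$$\sum_{s=2}^T\big(y_i(s)-y_i(s-1)\big)^2\le\frac{T+2L}{3}.$$

**Theorem III.4.** *Let $N,K\ge1$ and $L\ge2$ be integers with $m:=\lfloor d/L\rfloor-K\ge1$. Put $T=\lceil N/m\rceil$ and let $n\ge N+T+K+2$. For every $(N,K)$-algorithm there is a dictionary $\Phi\in\mathbb R^{n\times d}$ such that, on the signal $f=\frac1d\sum_i\phi_i$,*

$$\|f-\hat f\|\ge\frac{(1-L^{-2})\sqrt{1-2/d}}{\sqrt{12}\,(T/L+2)}. \tag{3}$$

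*For span-respecting algorithms, $n\ge T+K+2$ suffices.*

Combining the two theorems gives the minimax error.

**Corollary III.5.**

*i) Fix an integer $P\ge2$, and let $K=K(d)$ satisfy $K\to\infty$ and $K/d\to0$. Then*

$$\frac1{\sqrt{12}\,(P+2)}\le\liminf_{d\to\infty}\mathcal E(d,Pd,K)\le\limsup_{d\to\infty}\mathcal E(d,Pd,K)\le\frac1{\sqrt{12}\,(P-1)}.$$

*Cyclic OMPT achieves the upper bound.*

*ii) For all integers $P\ge1$ and $1\le K\le d/4-1$,*

$$\mathcal E(d,Pd,K)\ge\frac3{32(P+1)}.$$

In the limit of part i), cyclic OMPT with $P+3$ sweeps has a worst-case error no larger than that of any $(Pd,K)$-algorithm. Adaptive search orders, varying thresholds, pruning and other test vectors can therefore save at most three sweeps. Part ii) shows that the order $1/P$ persists even if almost a quarter of the dictionary is read.

**Remark III.6.** For span-respecting algorithms with $P$ and $L$ fixed and $K=o(d)$, the dictionary in Theorem III.4 can have $n=o(d)$ rows. Also, (3) holds even if the algorithm is told that $f$ is the mean of the atoms. The mean of $K$ independent random atoms approximates such a signal with root mean square error at most $K^{-1/2}$, so the construction depends on determinism.

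We now ask when the last term of (2) can be dropped altogether. The answer involves a different exponent.

**Theorem III.7.**

*a) In the setting of Theorem III.1, if $P\ge3t^{-4/3}+2$, then $\|f-\hat f\|\le\epsilon+tC$.*

*b) If $0<t\le1/8$ and $d\ge t^{-4/3}$, there are a dictionary of $d$ atoms and a midpoint $f$ of two of its atoms for which Algorithm 1 has $\|f-\hat f\|>t$ after $\lfloor t^{-4/3}/10\rfloor$ sweeps.*

## IV. An Example

This section gives the dictionary that proves Theorem III.7 b). Put

$$\lambda=t^{2/3}\le\tfrac14,\qquad P=\lfloor t^{-4/3}/10\rfloor\ge1,\qquad T=2P+1.$$

Let $e_0,\dots,e_T$ be orthonormal. Set $\kappa_1=(1-\lambda/2)/t\ge7$ and $\kappa_s=2$ for $s\ge2$, and define

$$f=e_1/\kappa_1,\qquad u_s=\sum_{j=1}^s\kappa_je_j.$$

Since $t^2\|u_T\|^2\le(1-\lambda/2)^2+4\lambda/5<1$, we have

$$1-\lambda/2\le t\|u_s\|<1\qquad(1\le s\le T). \tag{4}$$

For $1\le s\le2P$, let $\chi_s$ be the unit vector in the direction of $e_s/\kappa_s-e_{s+1}/\kappa_{s+1}$. Then $\langle u_s,\chi_j\rangle=0$ for $j\ne s$, and $\langle u_s,\chi_s\rangle\ge\sqrt2$. Next let

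$$h=\beta e_0+\frac\lambda2e_2+\lambda\sum_{s=3}^T(-1)^se_s.$$

Because $2P\lambda^2\le1/5$ and $\|f\|^2\le1/49$, we can choose $\beta$ so that $\|h\|^2=1-\|f\|^2$. Then $f\pm h$ are unit vectors with midpoint $f$, and $\langle u_s,h\rangle=(-1)^s\lambda$ for $s\ge2$. Order the dictionary as

$$\chi_1,\chi_3,\dots,\chi_{2P-1},\quad f-h,\quad\chi_2,\chi_4,\dots,\chi_{2P},\quad f+h,$$

and append copies of $e_0$ to reach $d$ atoms.

The atoms $\chi_1,\dots,\chi_{s-1}$ span the orthogonal complement of $u_s$ in $\operatorname{span}(e_1,\dots,e_s)$, and $\langle f,u_s\rangle=1$. Once exactly these atoms are selected, the residual is therefore $u_s/\|u_s\|^2$. An atom $\phi$ is then accepted if and only if $|\langle u_s,\phi\rangle|\ge t\|u_s\|$.

By (4) and induction, sweep $p$ selects exactly $\chi_{2p-1}$ and $\chi_{2p}$. Indeed, $f-h$ is tested when $s=2p$ and $f+h$ when $s=2p+1$. Each has inner product $1-\lambda$ with the current $u_s$ and is rejected. Throughout the $P$ sweeps, the residual norm is at least $1/\|u_T\|>t>t\|f\|$. This proves the claim. ∎

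## V. Conclusion

We have shown that cyclic OMPT approximates the convex hull of any dictionary with error $t+O(1/P)$ after $P$ sweeps, whereas OMP guarantees only order $P^{-1/2}$ at the same cost. For large dictionaries in unrestricted dimension, the rate and its leading constant are optimal among deterministic algorithms that read a vanishing fraction of the atoms. These are worst-case statements over all dictionaries, and incoherent dictionaries may allow faster convergence.

## Appendix A: Proof of Theorem III.1

Let $R=\|f-\hat f\|$. If $R\le t\|f\|$, then $R\le t(\epsilon+C)\le\epsilon+tC$. If $C=0$, then $R\le\|f\|=\epsilon$. We may therefore assume that $C>0$, that $R>0$, and that all $N=Pd$ tests are made.

For $j\ge1$, let $i(j)\in[d]$ be congruent to $j$ modulo $d$. For $j\le N$, let $r_j$ be the residual after test $j$ and any resulting update. Put $u_j=r_j/\|r_j\|^2$ and $u_0=0$. A tested atom is either rejected or made orthogonal to the residual, so

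$$\langle u_j,f\rangle=1,\qquad\|u_j\|\le\frac1R,\qquad|\langle u_j,\phi_{i(j)}\rangle|\le\frac tR\qquad(1\le j\le N). \tag{5}$$

For $1\le j\le l\le N$ we have $\langle r_j,r_l\rangle=\|r_l\|^2$, and hence $\langle u_j,u_l\rangle=\|u_j\|^2$. The increments $w_j=u_j-u_{j-1}$ are thus mutually orthogonal, with

$$\sum_{j=1}^N\|w_j\|^2=R^{-2}. \tag{6}$$

We measure time by coefficient mass. Put $\alpha_i=|a_i|/C$ and $\xi_0=0$, and for all $j\ge1$ let

$$\xi_j=\xi_{j-1}+\alpha_{i(j)},\qquad\mu_j=\tfrac12(\xi_{j-1}+\xi_j).$$

Then $\xi_N=P$ and $\mu_{j+d}=\mu_j+1$. Let $W$ equal $1$ on $(-\infty,\frac12]$, equal $0$ on $[P-\frac12,\infty)$, and be linear in between. Its Lipschitz constant is $1/(P-1)$. Define

$$v=\sum_{j=1}^N\big[W(\xi_{j-1})-W(\xi_j)\big]u_j,\qquad v_i=\sum_{\substack{1\le j\le N\\ i(j)=i}}\big[W(\mu_j-\tfrac12)-W(\mu_j+\tfrac12)\big]u_j.$$

In each sum the coefficients are nonnegative and telescope to $1$. Hence (5) gives

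$$\langle v,f\rangle=1,\qquad\|v\|\le1/R,\qquad|\langle v_i,\phi_i\rangle|\le t/R. \tag{7}$$

The coefficient of $w_j$ in $v$ is $W(\xi_{j-1})$. Its coefficient in $v_i$ is $W(\mu_l-\frac12)$, where $l$ is the index in $\{j,\dots,j+d-1\}$ with $i(l)=i$. This also holds when $l>N$, since both quantities then vanish. By orthogonality,

$$\sum_i\alpha_i\|v-v_i\|^2\le\frac1{(P-1)^2}\sum_{j=1}^N\|w_j\|^2\sum_{l=j}^{j+d-1}\alpha_{i(l)}\big(\mu_l-\xi_{j-1}-\tfrac12\big)^2.$$

The inner sum is a midpoint Riemann sum for $\int_0^1(x-\frac12)^2dx=\frac1{12}$. By convexity it is at most $\frac1{12}$. Now (6) and the Cauchy–Schwarz inequality give

$$\sum_i\alpha_i\|v-v_i\|\le\frac1{\sqrt{12}\,(P-1)R}.$$

Together with (7), this yields

$$1=\langle v,f-\Phi a\rangle+\sum_ia_i\langle v_i,\phi_i\rangle+\sum_ia_i\langle v-v_i,\phi_i\rangle\le\frac1R\left(\epsilon+tC+\frac C{\sqrt{12}\,(P-1)}\right),$$

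which is (2). ∎

## Appendix B: Proof of Theorem III.4

For all integers $j,k$,

$$H_{j,k}(x)=\int_0^{(x-j)_+}\!\!\int_0^{(k-x)_+}\frac{2\sigma\tau}{(\sigma+\tau)^3}\,d\tau\,d\sigma.$$

Thus $G_{j,k}(x)$ is the integral of a nonnegative function over a rectangle, and $G_{j,k}\ge0$. It vanishes unless $j<x<k$. Telescoping gives

$$\sum_{[j',k']\subseteq[j,k]}G_{j',k'}=H_{j,k}. \tag{8}$$

Write $D(y)=\int_{\mathbb R}y'(x)^2dx$. Direct integration gives $D(H_{j,k})=(k-j)/3$ for $j\le k$.

*Proof of Lemma III.2.* We have $y=\int_0^1\sum_{\omega_{j,k}>\tau}G_{j,k}\,d\tau$, and $D$ is convex. It therefore suffices to treat $y=\sum_{[j,k]\in\mathcal F}G_{j,k}$, where the family $\mathcal F$ is closed under taking subintervals.

Let $y^{(k)}$ be the part of this sum with right endpoints at most $k$. Then $y^{(A)}=0$ and $y^{(B)}=y$. We show that $D(y^{(k)})-D(y^{(k-1)})\le\frac13$ for each $k$.

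This is clear if no member of $\mathcal F$ ends at $k$. Otherwise, let $[j,k]$ be the longest such member and put $q=y^{(k-1)}-H_{j,k-1}$. All subintervals of $[j,k]$ belong to $\mathcal F$. By (8) and the nonnegativity of the summands,

$$q\ge0,\qquad q=0\text{ on }[k-1,\infty),\qquad y^{(k)}=q+H_{j,k}.$$

With $g=H_{j,k}-H_{j,k-1}$, which vanishes on $(-\infty,j]$, we obtain

$$D(y^{(k)})-D(y^{(k-1)})=\frac13+2\int_j^{k-1}q'g'\,dx.$$

The integral is zero if $j=k-1$. Otherwise $g(x)=c(x-j)^2$ on $[j,k-1]$, where $c=\frac1{k-j-1}-\frac1{k-j}>0$. Since $g'(j)=0$ and $q(k-1)=0$, integration by parts shows that the integral equals $-2c\int_j^{k-1}q\,dx\le0$. ∎

*Proof of Lemma III.3.* Put $S_s=\emptyset$ for integers $s\notin[T]$. For each interval $[j,k]\subseteq[1-L,T+L]$, let

$$U_{j,k}=[d]\setminus\bigcup_{j<s<k}S_s,\qquad b_{j,k}=\frac dL\big(L+1-(k-j)\big).$$

Then $|U_{j,k}|\ge b_{j,k}$, and $b_{j,k}>0$ when $k-j\le L$. Define

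$$\omega^i_{j,k}=\begin{cases}b_{j,k}/|U_{j,k}|&\text{if }k-j\le L\text{ and }i\in U_{j,k},\\0&\text{otherwise,}\end{cases}\qquad y_i=\sum_{[j,k]}\omega^i_{j,k}G_{j,k}.$$

a) Let $i\in S_s$. Then $\omega^i_{j,k}=0$ whenever $j<s<k$, so $y_i(s)=0$. For $s'<s$, only intervals with $j<s'<k\le s$ contribute to $y_i(s')$. Their weights depend only on $S_1,\dots,S_{s-1}$.

b) An interval $[j,k]$ lies in exactly $(L+1-(k-j))_+$ intervals of length $L$. For $s\in[T]$, (8) therefore gives

$$\frac1d\sum_iy_i(s)=\frac1L\sum_{l\in\mathbb Z}H_{l,l+L}(s)=\frac1{L^2}\sum_{p=1}^{L-1}p(L-p)=\frac{L^2-1}{6L}.$$

c) The weights lie in $[0,1]$, so (8) gives $0\le y_i(1)\le H_{1-L,1+L}(1)=L/2$.

Suppose that an interval is enlarged by one unit and the new weight is nonzero. Then $b$ decreases by exactly $d/L$, while $|U|$ decreases by at most $d/L$. The old values satisfy $|U|\ge b>d/L$, so the new weight is at most

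$$\frac{b-d/L}{|U|-d/L}\le\frac b{|U|}.$$

Thus Lemma III.2 applies and gives $D(y_i)\le(T+2L)/3$. Finally, $(y_i(s)-y_i(s-1))^2\le\int_{s-1}^sy_i'(x)^2dx$ by the Cauchy–Schwarz inequality. ∎

The proof of the theorem uses a resisting oracle in the sense of Nemirovski and Yudin [15]. The use of phases, in which the unqueried components carry the construction forward, follows Woodworth and Srebro [16]. Telescoping coordinates also appear in [11]. The new ingredient, which yields the sharp constant, is the rule of Lemma III.3.

*Proof of Theorem III.4.* The hypotheses imply $K+1\le d/2$. Put

$$Y=\frac{L^2-1}{6L},\qquad\theta=\sqrt{\frac{3(1-2/d)}{T+3L}}.$$

Choose a unit vector $e_1$ and give the algorithm the signal $f=\theta Ye_1/\sqrt L$.

*Step 1: Phases.* Phase $1$ starts at once, and phase $s+1$ starts when test number $sm+1$ is requested. If the algorithm halts before phase $T$, the remaining phases are empty. Let $S_s$ consist of the indices tested in phase $s$ and those read in phases $1,\dots,s$. Then $|S_s|\le m+K\le d/L$. Let $y_i(s)$ be given by Lemma III.3.

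Call a unit vector *fresh* if it is orthogonal to $e_1$, to all fresh vectors chosen earlier, and to all test vectors submitted so far. We make the following choices:

- At the start of each phase $s\ge2$, choose a fresh $e_s$.
- When atom $i$ is first read, choose a fresh $z_i$.
- At the end, choose two more fresh vectors, spanning a plane $Z$.

This requires at most $N+T+K+2$ dimensions.

*Step 2: The dictionary.* We describe the final atoms now, and check in Step 3 that each answer is available when it is requested. Let

$$\psi_i=\frac{y_i(1)}{\sqrt L}e_1+\sum_{s=2}^T\big(y_i(s)-y_i(s-1)\big)e_s.$$

By Lemma III.3 b) and c),

$$\frac1d\sum_i\theta\psi_i=f,\qquad\|\theta\psi_i\|^2\le\theta^2\left(\frac L4+\frac{T+2L}3\right)\le1-\frac2d. \tag{9}$$

We pad these vectors to unit length without changing their sum. Let $I_s$ be the set of indices first read in phase $s$, and define

$$c_s=\frac1{d-|S_s|}\sum_{i\in I_s}\beta_iz_i,\qquad\phi_i=\theta\psi_i-\sum_{s:\,i\notin S_s}c_s+\beta_iz_i. \tag{10}$$

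Here $\beta_i\ge0$ is chosen so that $\|\phi_i\|=1$. For atoms that are never read, $z_i$ is a unit vector in $Z$, specified below.

This definition is recursive in $s$: if $i\in I_s$, then only $c_1,\dots,c_{s-1}$ can occur in $\phi_i$. The three terms of $\phi_i$ are mutually orthogonal. Since $d-|S_s|\ge d/2$, the middle term has squared norm at most $4K/d^2$. By (9) and $K+1\le d/2$, each $\beta_i$ exists and lies in $[2/d,1]$.

At least $d/2+1$ atoms are never read. Among them, no $\beta_i$ exceeds the sum of the others, so these numbers are the side lengths of a closed, possibly degenerate, plane polygon. Choose their directions $z_i\in Z$ so that $\sum_{i\text{ unread}}\beta_iz_i=0$. The terms $c_s$ cancel the padding of the atoms that are read. Hence $\frac1d\sum_i\phi_i=f$.

*Step 3: The answers.* Suppose that atom $i$ is first read in phase $s$. Then $i\in S_{s'}$ for all $s\le s'\le T$. By Lemma III.3 a), the values $y_i(1),\dots,y_i(s-1)$ are determined by the completed phases, and the remaining values vanish. The vectors $c_1,\dots,c_{s-1}$ are also known. Thus (10) determines $\phi_i$, which we return and use for all later operations on this atom.

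Suppose instead that an atom $i$ not yet read is tested against $v$ in phase $s$. Then $i\in S_s$, so $y_i(1),\dots,y_i(s)$ are determined and $c_s$ does not occur in $\phi_i$. The undetermined terms of (10) involve only $z_i$, and $e_{s'}$ and $c_{s'}$ with $s'>s$. All of these are built from fresh vectors chosen after this test, so they are orthogonal to $v$. We can therefore return the exact value of $\langle v,\phi_i\rangle$.

The algorithm is deterministic, so its run on the final dictionary is the run just described. If it is span-respecting, every test vector lies in the span of the directions already chosen. In that case $T+K+2$ dimensions suffice.

*Step 4: The error.* Let $u=\sqrt L\,e_1+e_2+\dots+e_T$. Then $\langle u,\phi_i\rangle=\theta y_i(T)$ for every $i$. Every atom that was read has its index in $S_T$, so $\langle u,\hat f\rangle=0$. Since $\langle u,f\rangle=\theta Y$ and $\|u\|^2\le T+L$,

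$$\|f-\hat f\|\ge\frac{\theta Y}{\|u\|}\ge\frac{Y\sqrt{3(1-2/d)}}{\sqrt{(T+L)(T+3L)}}\ge\frac{Y\sqrt{3(1-2/d)}}{T+2L}.$$

Substituting the value of $Y$ gives (3). ∎

*Proof of Corollary III.5.* For the upper bound in i), fix $t$. For large $d$ we have $K\ge K_t$, so Theorem III.1 applies with $\epsilon=0$ and $C\le1$. Then let $t\to0$.

For the lower bound, fix $L$. Since $Pd/m\to PL$, we have $T\le PL+1$ for large $d$. Apply (3), let $d\to\infty$, and then let $L\to\infty$.

For ii), take $L=2$. Then $d\ge8$, $m\ge d/4$ and $T\le4P$, and (3) gives the stated bound. ∎

## Appendix C: Proof of Theorem III.7

Part b) was proved in Section IV. For part a), put $\rho=\epsilon+tC$ and suppose that the final residual norm exceeds $\rho$. As in Appendix A, $C>0$ and all sweeps are completed.

Let $R_p$ be the residual after sweep $p$, and let $V_p$ be the span of the atoms selected by then. Let $Q_p$ be the orthogonal projection onto $V_p\cap V_{p-1}^\perp$. Put

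$$E_p=\|R_p\|^2-\rho^2>0,\qquad\Delta_p=E_{p-1}-E_p,\qquad b_p=\sum_i|a_i|\,\|Q_p\phi_i\|.$$

The ranges of the $Q_p$ are mutually orthogonal, so Minkowski's inequality gives $\sum_pb_p^2\le C^2$.

Let $R'$ be the residual just after the turn of atom $i$ in sweep $p$. Then $|\langle R',\phi_i\rangle|\le t\|R_{p-1}\|$. Moreover, $R_{p-1}-R'$ lies in the range of $Q_p$ and has squared norm at most $\Delta_p$. Therefore

$$|\langle R_{p-1},\phi_i\rangle|\le t\|R_{p-1}\|+\sqrt{\Delta_p}\,\|Q_p\phi_i\|.$$

It follows that $\|R_{p-1}\|^2=\langle R_{p-1},f\rangle\le\rho\|R_{p-1}\|+b_p\sqrt{\Delta_p}$. Since $x^2-\rho x\ge(x^2-\rho^2)/2$, we obtain

$$E_{p-1}\le2b_p\sqrt{\Delta_p}. \tag{11}$$

Let $P_1=\lceil2t^{-4/3}\rceil$. Using (11), the Cauchy–Schwarz inequality and $\Delta_p/E_{p-1}^2\le1/E_p-1/E_{p-1}$, we find

$$\frac{P_1}2\le\sum_{p=1}^{P_1}\frac{b_p\sqrt{\Delta_p}}{E_{p-1}}\le\frac C{\sqrt{E_{P_1}}}.$$

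Hence $E_{P_1}\le C^2t^{8/3}$.

By (11), every sweep selects at least one atom. Each selection lowers the squared residual norm by at least $t^2\rho^2\ge t^4C^2$. At least $t^{-4/3}$ sweeps follow sweep $P_1$, so $E_P\le0$. This contradiction proves part a). ∎
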